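# Pseudorandom quantum states of quasi-linear gate complexity and the time needed to learn them

Claude

*Autonomous unpublished manuscript*

## Abstract

A state prepared by $G$ gates is determined by about $G$ copies, but recovering it may take far longer. We determine how much longer, up to logarithmic factors in the exponent. Assuming near-exponential quantum hardness of Ring Learning with Errors at polynomial modulus, we construct pseudorandom states that use $\lambda\,\mathrm{polylog}\,\lambda$ gates and clean ancillas and withstand $2^\lambda$ time and copies. To our knowledge, earlier constructions from such assumptions need about $\lambda^2$ gates, because they evaluate a pseudorandom function. Ours uses none. Under the same assumption, the worst-case time to learn a $G$-gate state on $n\ge G$ qubits is $\exp(\tilde\Theta(G))$ with all-to-all gates and $\exp(\tilde\Theta(G^{D/(D+1)}))$ on a known $D$-dimensional lattice, up to factors polynomial in $n$. The upper bounds are unconditional. On such a lattice the construction has depth $\tilde O(\lambda^{1/D})$, which is optimal up to logarithmic factors.

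## I. Introduction

Physical states are made by a limited number of local operations. Zhao, Lewis, Kannan, Quek, Huang and Caro [1] showed that this makes tomography cheap in copies: $\tilde\Theta(G/\epsilon^2)$ copies are necessary and sufficient to learn a $G$-gate state to trace distance $\epsilon$. Their learner takes exponential time, and they proposed that this is unavoidable.

Evidence for such hardness comes from pseudorandom states, which no efficient observer can tell apart from Haar-random states [2]. If $G(\lambda)$ gates suffice to fool observers running in time $2^\lambda$, then learning $G(\lambda)$-gate states takes time $2^{\Omega(\lambda)}$. The growth of $G(\lambda)$ therefore sets the exponent of the lower bound, and leads to the question we study.

> *How few gates does a state need to look random for time $2^\lambda$?*

At least $\Omega(\lambda)$ gates are needed, since tomography on the affected qubits takes time $2^{O(G)}$. The standard constructions [2,3] evaluate a pseudorandom function (PRF) in superposition, and its input must have $\Omega(\lambda)$ bits to survive $2^\lambda$ copies. For Ring Learning with Errors (RingLWE) [4], the best route we know is the tree construction of [5], which costs $\tilde O(\lambda^2)$ gates; see also [6]. Linear-size PRFs are known with subexponential security [7], and candidates with exponential security rest on dedicated conjectures [8].

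This affects the computational lower bound in [1], which is stated as $\exp(\Omega(\min\{G,n\}))$ for $\tilde O(G)$ gates. Its derivation (Appendix A 5 there) compiles a RingLWE-based PRF whose size is polynomial in the security parameter, and then identifies the number of qubits with that parameter. Without this identification, the argument gives $\exp(G^c)$ for some unspecified $c>0$. The formal statement also limits the learner to polynomially many copies. Repairing the argument along these lines would require a quasi-linear PRF with exponential security, and we know of none based on a standard assumption.

We show that pseudorandom states do not need such a function. A superposition of *digital signatures* behaves, for a bounded observer, as if it had been measured and given random phases. Signatures may be randomized, and this makes them cheaper than PRFs. We obtain a quasi-linear construction, the exponential lower bound for states proposed in [1], and the corresponding exponent in every spatial dimension.

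## II. Results

A *generator* is a circuit $C_k$ of one- and two-qubit gates, indexed by a random key $k$, with $n$ designated output qubits. We call it **$\lambda$-secure** if no quantum circuit of size $2^\lambda$, given at most $2^\lambda$ copies, has advantage above $2^{-\lambda}$ in distinguishing the following two states:

1. $C_k|0\cdots0\rangle$;
2. a Haar-random state on the output qubits, with all ancillas in $|0\rangle$.

Our assumption is that decisional RingLWE in degree $\nu$, with polynomial modulus and $\log^3\nu$ samples, resists quantum circuits of size $2^{\nu/\mathrm{polylog}\,\nu}$ up to advantage $2^{-\nu/\mathrm{polylog}\,\nu}$. It is stated precisely as Assumption 1 in Appendix A. Throughout, $D\ge1$ is fixed, and tildes hide factors polylogarithmic in the argument.

| Geometry | Learning time, upper bound | Learning time, lower bound | Depth of a $\lambda$-secure generator |
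|---|---|---|---|
| All-to-all | $2^{O(G)}$ [1] | $2^{\tilde\Omega(G)}$ | $\mathrm{polylog}\,\lambda$ |
| $D$-dimensional lattice | $2^{O(G^{D/(D+1)})}$ | $2^{\tilde\Omega(G^{D/(D+1)})}$ | $\tilde\Theta(\lambda^{1/D})$ |

**Table I.** Summary of Theorems 1–3. Upper bounds on time omit a factor $\mathrm{poly}(n,1/\epsilon)$. The lower bounds on time and the existence of the generators use Assumption 1.

### A. Pseudorandom states

**Theorem 1 (Quasi-linear generators).** *Under Assumption 1, for every sufficiently large $\lambda$ there is $n_0=\tilde O(\lambda)$ with the following property. For every $n_0\le n\le2^\lambda$, there is a $\lambda$-secure generator with $n$ output qubits, $n\,\mathrm{polylog}\,\lambda$ gates and ancillas, and depth $\mathrm{polylog}\,\lambda$. Its key can be sampled in time $\mathrm{poly}(n)$.*

Taking $n=n_0$ answers our question: $\tilde\Theta(\lambda)$ gates.

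Schuster, Haferkamp and Huang [9] obtained pseudorandom unitaries, and hence states, in one-dimensional depth $\mathrm{polylog}\,n$. For states, the next theorem identifies the power of the logarithm in every dimension.

**Theorem 2 (Optimal depth on lattices).** *Under Assumption 1, the generator of Theorem 1 can be implemented with nearest-neighbor gates in depth $\tilde O(\lambda^{1/D})$, on a $D$-dimensional lattice with $n\,\mathrm{polylog}\,\lambda$ sites.*

*Unconditionally, there is $c_D>0$ such that every $\lambda$-secure nearest-neighbor generator with $n\ge\lambda$ outputs on at most $2^{c_D\lambda}$ lattice sites has depth $\Omega(\lambda^{1/D})$.*

Security against polynomial-time observers corresponds to $\lambda=\omega(\log n)$. With ancillas allowed, it therefore sets in at depth $(\log n)^{1/D+o(1)}$.

### B. Learning quantum states

A learner receives copies of a state and outputs a circuit preparing an approximation. Its running time includes reading the copies and writing the circuit. The output circuit may have more than $G$ gates and may use ancillas. On a lattice, the learner knows the positions of the qubits but not those of the gates.

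**Theorem 3 (Time complexity of state learning).** *Let $w=G$ for all-to-all gates, and let $w=G^{D/(D+1)}$ for nearest-neighbor gates on a $D$-dimensional cubic lattice.*

1. *Every $n$-qubit state prepared by $G$ gates can be learned to trace distance $\epsilon$, with probability at least $2/3$, in time $2^{O(w)}\mathrm{poly}(n,1/\epsilon)$.*
2. *Under Assumption 1, for $n\ge G$, every learner achieving trace distance $1/2$ with probability $2/3$ on all such states needs time $2^{w/\mathrm{polylog}\,G}$. This holds however many copies it uses, and even if the gates are Clifford+T.*

Thus locality gives a subexponential algorithm, and the threshold for polynomial time moves from $G=(\log n)^{1+o(1)}$ to $G=(\log n)^{1+1/D+o(1)}$. The all-to-all bound also shows that the exponential dependence on the number of T gates in the learner of [10] is optimal, up to logarithmic factors in the exponent.

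## III. Discussion

Our results concern states. The construction needs clean input qubits and an output longer than its input, so it does not give pseudorandom unitaries. In particular, it does not recover the exponential bound stated in [1] for average-case unitary learning. A quasi-linear construction for unitaries from RingLWE remains open.

Our hard circuits are highly structured. The onset of pseudorandomness in Haar-random brickwork circuits, studied by Arunachalam, Huang and Sinha [11], is a separate question. It would also be interesting to remove the ancillas and the remaining logarithmic factors.

## IV. Methods

### A. Dephasing by signatures

For each short string $x$, called a tag, let $|\phi_x\rangle$ be the uniform superposition of its valid signatures. We show that

$$\sum_x|x\rangle|\phi_x\rangle\qquad\text{is indistinguishable from}\qquad\sum_x\pm|x\rangle|\sigma_x\rangle,$$

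where the signs are independent and each $\sigma_x$ is a single random signature. The second state contains exponentially many random bits, which the circuit never computes.

We replace one tag at a time. Detecting interference between that tag and the others would produce a forgery. This step follows one-way-to-hiding arguments [12] and the duality of [13]. Detecting interference among signatures of one tag would violate collapsing [14]. For this step we adapt the lattice argument of [15], using a signed average of phase operations to reach exponentially small error at polynomial modulus.

With exponential hardness we can afford a separate reduction for every tag. A signature scheme secure against one preselected target is therefore enough, and such schemes have quasi-linear size. We use the trapdoors of [16,17] with the rejection sampler of [18]. Signatures were first used for hardness of learning in [19].

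### B. From dephased states to pseudorandom states

It remains to make a classical table of signatures look uniform. We encrypt each entry reversibly and extract the encryption coins from the entry itself. This follows the approach to deterministic encryption in [20], with the lossy functions of [21] and Regev encryption [22]. The resulting ideal state has random support and random signs, so its moments are close to Haar moments, as in [3]. Bell pairs join many blocks into one state, in the spirit of the gluing in [9].

### C. Learning on a lattice

Some grid of cells with side $G^{1/(D+1)}$ is crossed by at most $G^{D/(D+1)}$ gates. Each cell also contains only about $G^{D/(D+1)}$ qubits. Sequential tomography [23] then learns the state one cell at a time.

# Appendices

## Appendix A: Preliminaries

Logarithms are binary. For $\nu$ a power of two, let $R=\mathbb Z[X]/(X^\nu+1)$ and $R_q=R/qR$. Write $\|f\|_\infty$ for the largest absolute coefficient of $f$, using centered representatives in $R_q$. Then $\|fg\|_\infty\le\nu\|f\|_\infty\|g\|_\infty$. A polynomial is *binary* if its coefficients lie in $\{0,1\}$.

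**Assumption 1 (RingLWE).** *There is a constant $c\ge0$ such that, for every sufficiently large power of two $\nu$, there are*

- *a prime $q\equiv5\pmod8$ with $\nu^7\le q\le\nu^{O(1)}$, and*
- *a polynomial-time samplable distribution $\chi$ on $\{e\in R:\|e\|_\infty\le\nu^2\}$,*

*with the following property. Let $s,a_i\in R_q$ be uniform and $e_i\sim\chi$, all independent, for $i\le\log^3\nu$. No quantum circuit of size $2^{\nu/\log^c\nu}$ distinguishes $(a_i,sa_i+e_i)_i$ from uniform with advantage above $2^{-\nu/\log^c\nu}$.*

Any one such error distribution suffices, for example a truncated discrete Gaussian. Our circuits never sample $\chi$; only key generation does.

Given $\lambda$, take the least large power of two $\nu$ with $\nu/\log^c\nu\ge200\lambda$. Thus $200\lambda\le\nu=\tilde O(\lambda)$. All inequalities below are for sufficiently large $\lambda$. Every reduction will have size below $2^{100\lambda}$, so its RingLWE advantage is at most $2^{-200\lambda}$.

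Put $\kappa=\lceil\log q\rceil$ and $\gamma=(1,2,\dots,2^{\kappa-1})$. For $g\in R_q$, let $\operatorname{bits}(g)\in R^\kappa$ be the binary expansion of its coefficients in $[0,q)$, so that $\gamma\cdot\operatorname{bits}(g)=g$.

**Lemma 1 (Short elements [24]).** *Every nonzero $f\in R$ with $\|f\|_\infty\le2$ is invertible in $R_q$.*

*Proof.* The order of $q$ modulo $2\nu$ is $\nu/2$. Hence $X^\nu+1$ has the two irreducible factors $X^{\nu/2}\pm\iota$, where $\iota^2=-1$ in $\mathbb Z_q$. If $f=f_0+X^{\nu/2}f_1$ vanishes modulo either factor, then $f_{0,j}^2+f_{1,j}^2\equiv0\pmod q$ for each coefficient index $j$. These integers are at most $8$, so $f=0$. ∎

Call a circuit *fast* if it has size $\tilde O(\nu)$ and depth $\mathrm{polylog}\,\nu$. On operands of $\tilde O(\nu)$ bits, FFT-based multiplication gives fast circuits for products in $R$ and $R_q$, binary Toeplitz hashing, division by a fixed integer, and conversion between fixed bases. Inversion of units in $R_q$ is also fast, because

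$$f(X)^{-1}=f(-X)\,\big(f(X)f(-X)\big)^{-1}$$

reduces it to inversion in the ring of half the degree.

Fast classical circuits can be made reversible and remain fast. If an injection $F$ and a left inverse of $F$ are both fast, then so is $|v\rangle\mapsto|F(v)\rangle$, with clean ancillas.

**Lemma 2 (Leftover hashing [25]).** *Let $h$ be a universal hash function into a set of size $Q$, independent of $(V,W)$. Suppose $V$ has min-entropy at least $H$ and $W$ takes at most $2^J$ values. Then $(h,W,h(V))$ is within statistical distance $\sqrt{Q\,2^{J-H}}$ of $(h,W,\text{uniform})$.*

Random Toeplitz matrices are universal. By Lemma 1, so is $r\mapsto Ar$ on binary vectors, for a uniform matrix $A$ over $R_q$.

## Appendix B: Coherent signatures

### 1. Construction

A *tag* is a pair $x=(z,r)\in\{0,1\}^{12\lambda}\times\{0,1\}^{38\lambda}$, viewed as a binary polynomial. There are $2^{50\lambda}$ tags. Set

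$$b=3\log\nu,\qquad m=\lceil200\kappa^2/b\rceil,\qquad\tau=\kappa\nu.$$

Then $400\kappa\le m=O(\log\nu)$. Let $Y\subset R^m$ consist of the vectors whose coefficients lie in $[\tau,2^b-\tau)$. Its density in the box $[0,2^b)^{m\nu}$ is

$$p=(1-2\tau/2^b)^{m\nu}\ge1/2.$$

A *public key* is $\mathsf{pk}=(A,B,u)\in R_q^m\times R_q^\kappa\times R_q$. The signatures of $x$ and their superposition are

$$\mathcal S_x=\{(y,g)\in Y\times R_q:\ A\cdot y+B\cdot\operatorname{bits}(g)+xg=u\},\qquad
|\phi_x\rangle=|\mathcal S_x|^{-1/2}\sum_{\sigma\in\mathcal S_x}|\sigma\rangle.$$

The state $\phi_x$ depends only on $\mathsf{pk}$ and $x$.

Call $A$ *regular* if $A\cdot v$, for uniform binary $v$, takes every value with probability $(1\pm2^{-\nu})q^{-\nu}$. By Lemma 2 and Markov's inequality, a uniform $A$ is regular except with probability $2^{-\nu}$. We absorb this exception into our error terms, defining $\phi_x$ arbitrarily if $\mathcal S_x$ is empty.

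The set $Y$ is a disjoint union of translates of the binary cube. So for regular $A$, summing over $g$ gives

$$|\mathcal S_x|=(1\pm2^{-\nu})|Y|\qquad\text{for all }B,u,x.\tag{B1}$$

A *trapdoor punctured at $x_0$* is a binary matrix $T\in R^{m\times\kappa}$ with $B=AT-x_0\gamma$. For uniform $A,T,u$, Lemma 2 shows that the resulting public key is $2^{-\nu}$-close to uniform, whatever $x_0$ is. Given such a trapdoor, the signature equation becomes

$$A\cdot y'+(x-x_0)g=u,\qquad y'=y+T\operatorname{bits}(g).\tag{B2}$$

Since $\|T\operatorname{bits}(g)\|_\infty\le\tau$, every $y\in Y$ gives $y'\in[0,2^b)^{m\nu}$.

**Lemma 3 (Preparation).** *Let $A$ be regular and let $T$ be punctured at $x_0$, where $x_0$ is a tag or $-1$. A fast circuit implements $|x\rangle\mapsto|x\rangle|\phi_x\rangle$ on the span of the tags $x\ne x_0$, with clean ancillas and operator-norm error $O(2^{-\nu})$.*

*Proof.* For $y'\in[0,2^b)^{m\nu}$, compute

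$$g=(x-x_0)^{-1}(u-A\cdot y'),\qquad y=y'-T\operatorname{bits}(g).$$

The inverse exists by Lemma 1. Call $y'$ good if $y\in Y$. By (B2), the good vectors are in bijection with $\mathcal S_x$, and both directions are fast.

Prepare $y'$ uniformly with Hadamard gates, together with a qubit that equals $1$ with probability $1/(4p)$. By (B1), the event that $y'$ is good and this qubit equals $1$ has probability $\sin^2\vartheta=(1\pm2^{-\nu})/4$. One Grover iteration, controlled on $x$, gives the normalized projection onto this event amplitude $\sin3\vartheta$. The remaining component has norm $|\cos3\vartheta|=O(2^{-\nu})$. Reset the extra qubit with a NOT gate and apply the bijection reversibly. ∎

The actual generator uses $x_0=-1$. The reductions puncture at a tag instead.

### 2. Unforgeability and collapsing

Fix a tag $x^*$. An *$x^*$-procedure* is a circuit of size at most $2^{60\lambda}$ that makes at most $2^{51\lambda}$ calls to $|x\rangle\mapsto|x\rangle|\phi_x\rangle$, on tags other than $x^*$. With a trapdoor punctured at $x^*$, Lemma 3 simulates it with total error $O(2^{-149\lambda})$. In the next two lemmas, $\mathsf{pk}$ is uniform.

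**Lemma 4 (Unforgeability).** *An $x^*$-procedure outputs an element of $\mathcal S_{x^*}$ with probability at most $2^{-140\lambda}$.*

*Proof.* Write a RingLWE challenge with $m+1$ samples as $((A,u),(c_A,c_u))$. Sample $T$, set $B=AT-x^*\gamma$, and simulate the procedure. A forgery yields $y'$ with $A\cdot y'=u$ and $\|y'\|_\infty\le\nu^3$. Accept if the procedure forges and $\|c_u-c_A\cdot y'\|_\infty<q/4$.

For a RingLWE challenge, the last norm is at most $\nu^2+m\nu^6<q/4$, so every forgery is accepted. For a uniform challenge, $c_u$ is independent of $c_A\cdot y'$, so the acceptance probability is at most $(1/2+1/q)^\nu\le2^{1-\nu}$. The claim follows from Assumption 1. ∎

**Lemma 5 (Collapsing).** *An $x^*$-procedure has advantage at most $2^{-140\lambda}$ in distinguishing one copy of $\phi_{x^*}$ from $|\sigma\rangle$, where $\sigma$ is uniform in $\mathcal S_{x^*}$.*

*Proof.* Write $\mathcal S=\mathcal S_{x^*}$ and $\phi=\phi_{x^*}$. Let $0\le O\le I$ be the procedure's acceptance operator on the supplied state. It is determined by $\mathsf{pk}$. The advantage is $|\mathbb E\Delta|$, where

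$$\Delta=\frac1{|\mathcal S|}\sum_{\sigma\ne\sigma'\in\mathcal S}O_{\sigma\sigma'}.$$

For $c=(c_A,c_B)\in R_q^{m+\kappa}$, let $\ell_c(y,g)\in\mathbb Z_q$ be the constant coefficient of $c_A\cdot y+c_B\cdot\operatorname{bits}(g)$. Define

$$Z_c|\sigma\rangle=e^{2\pi i\ell_c(\sigma)/q}|\sigma\rangle,\qquad P_j(\mathsf{pk},c)=\langle\phi|Z_c^{-j}OZ_c^j|\phi\rangle\in[0,1].$$

Let $\Gamma:\mathbb Z_q\to\{0,1\}$ indicate the residues at distance less than $q/4$ from zero. Its mean $\bar\Gamma$ is at most $2/3$. Expand $\Gamma(a)=\sum_j\hat\Gamma_je^{2\pi ija/q}$. Parseval's identity and Cauchy–Schwarz give $\sum_j|\hat\Gamma_j|\le\sqrt q$. Moreover,

$$\sum_j\hat\Gamma_jP_j(\mathsf{pk},c)=\frac1{|\mathcal S|}\sum_{\sigma,\sigma'\in\mathcal S}\Gamma\big(\ell_c(\sigma')-\ell_c(\sigma)\big)\,O_{\sigma\sigma'}.\tag{B3}$$

For each $j$, consider the following reduction on a challenge $(A,c_A)$.

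1. Sample $T$, and set $B=AT-x^*\gamma$ and $c_B=c_AT$.
2. Prepare the uniform superposition over $Y\times R_q$, and measure $u=A\cdot(y+T\operatorname{bits}(g))$. The remaining state is exactly $\phi$ for the key $(A,B,u)$.
3. Apply $Z_c^j$ and simulate the procedure.

Up to simulation error, this accepts with probability $\mathbb EP_j$. For regular $A$, the outcome $u$ is $2^{-\nu}$-close to uniform given $A,T,c_A$. Hence $\mathsf{pk}$ is $O(2^{-\nu})$-close to uniform for either type of challenge.

Suppose first that $c_A=sA+e$. For every $(y,g)\in\mathcal S$,

$$c_A\cdot y+c_B\cdot\operatorname{bits}(g)=c_A\cdot y'=su+e\cdot y'.$$

Any two values of $\ell_c$ on $\mathcal S$ therefore differ by at most $m\nu^6<q/4$. So (B3) equals $\langle\phi|O|\phi\rangle$.

Suppose instead that $c_A$ is uniform. Lemma 2, applied to the two-row matrix with rows $A$ and $c_A$, shows that $(\mathsf{pk},c)$ is $O(2^{-\nu})$-close to uniform. For uniform $c$ and $\sigma\ne\sigma'$, the difference $\ell_c(\sigma')-\ell_c(\sigma)$ is a nonzero linear functional of $c$, and hence uniform. Averaging (B3) over $c$ then gives $\langle\phi|O|\phi\rangle-(1-\bar\Gamma)\Delta$.

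By Assumption 1, each $\mathbb EP_j$ differs by $O(2^{-149\lambda})$ between the two cases. Thus $\tfrac13|\mathbb E\Delta|\le\sqrt q\cdot O(2^{-149\lambda})$, which proves the lemma. ∎

### 3. Dephasing many copies

Put $\theta=2^{-19\lambda}$. Let $\xi_x\in\{\pm1\}$ and $\sigma_x\in\mathcal S_x$ be independent and uniform. Define the isometries

$$V|z\rangle=\theta\sum_r|z,r\rangle|\phi_{z,r}\rangle,\qquad
V_{\rm tab}|z\rangle=\theta\sum_r\xi_{z,r}|z,r\rangle|\sigma_{z,r}\rangle.$$

A *test* prepares a pure state $|\alpha\rangle$, has the unknown isometry applied in parallel to $t\le2^\lambda$ of its registers, and measures a projector $\Pi$. Its preparation and measurement circuits have total size at most $2^{55\lambda}$ and do not depend on $\mathsf{pk}$.

**Proposition 1 (Computational dephasing).** *For uniform $\mathsf{pk}$, every test distinguishes $V$ from $V_{\rm tab}$ with advantage at most $2^{-5\lambda}$.*

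*Proof.* Replace $|\phi_x\rangle$ by $\xi_x|\sigma_x\rangle$ one tag at a time. Consider the step for $x^*$. An $x^*$-procedure can supply the states for all other tags. In particular, it samples the entries already replaced by measuring the corresponding states $\phi_x$.

Let $w$ be the state attached to $x^*$, which is either $\phi_{x^*}$ or $\xi_{x^*}|\sigma_{x^*}\rangle$. Decompose the state before the final measurement according to the number of registers with tag $x^*$:

$$\Psi(w)=\Psi_0+\Psi_1(w)+\Psi_{\ge2}(w).$$

The vector $\Psi_0$ does not depend on $w$. Measuring the strings $r$ would give independent uniform outcomes, so

$$\|\Psi_1\|\le\sqrt t\,\theta,\qquad\|\Psi_{\ge2}\|\le t\theta^2.$$

Up to an additive error $3t^{3/2}\theta^3$, the acceptance probability is therefore

$$\langle\Psi_0|\Pi|\Psi_0\rangle+2\operatorname{Re}\langle\Psi_0|\Pi|\Psi(w)-\Psi_0\rangle+\langle\Psi_1(w)|\Pi|\Psi_1(w)\rangle.\tag{B4}$$

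The first term is the same for both choices of $w$.

For the second term, let $F$ project onto the event that some register contains $x^*$ with a valid signature. The vector $\Psi(w)-\Psi_0$ has norm at most one and lies in the range of $F$. So the term has absolute value at most $2\|F\Pi\Psi_0\|$. An $x^*$-procedure can prepare $\Psi_0$ by aborting whenever $x^*$ occurs, then measure $\Pi$, and then measure the registers in the computational basis. It forges with probability at least $\|F\Pi\Psi_0\|^2$. By Lemma 4 and Cauchy–Schwarz, the second term has expected absolute value at most $2\cdot2^{-70\lambda}$.

The third term is the acceptance probability of an $x^*$-procedure given a single copy of $w$:

1. Run the test's preparation and generate the tags. Attach the signature states for all tags other than $x^*$, leaving the remaining signature registers blank.
2. Measure whether exactly one tag equals $x^*$, and reject if not.
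3. Controlled on the tags, swap $w$ into the corresponding blank register.
4. Measure $\Pi$.

After step 3, the register that supplied $w$ is blank in every branch, so the remaining unnormalized state is exactly $\Psi_1(w)$. By Lemma 5, the expectation of the third term changes by at most $2^{-140\lambda}$.

Summing over all tags bounds the advantage by

$$2^{50\lambda}\left(6\cdot2^{-55.5\lambda}+4\cdot2^{-70\lambda}+2^{-140\lambda}\right)\le2^{-5\lambda}.\qquad∎$$

## Appendix C: A pseudorandom reversible encoding

### 1. Lossy functions

**Lemma 6 (Ring version of [21]).** *For $\kappa\le k=O(\log^2\nu)$, there is a keyed fast function $L$ from $8k\nu$ bits to $(k+1)\kappa\nu$ bits with two modes.*

- *In the injective mode, a trapdoor gives a fast left inverse.*
- *In the lossy mode, the image has at most $2^{3k\nu}$ elements.*

*Circuits of size $2^{100\lambda}$ distinguish the two keys with advantage at most $2k\,2^{-200\lambda}$.*

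*Proof.* For $i,j\le k$, sample uniform $a_j,s_i\in R_q$ and errors $e_{ij}\sim\chi$. The key consists of the $a_j$ and

$$M_{ij}=s_ia_j+e_{ij}+\beta\lfloor q/256\rfloor\delta_{ij},$$

where $\beta=1$ in the injective mode and $\beta=0$ in the lossy mode. Replacing one row at a time shows that both keys are indistinguishable from uniform.

Read the input as $v\in R^k$ with coefficients in $[0,256)$. Compute

$$c_0=\sum_ja_jv_j,\qquad c_i=\sum_jM_{ij}v_j.$$

Output $c_0$ together with $\lfloor c_i/\nu^5\rfloor$ for $1\le i\le k$, rounding each coefficient from $[0,q)$. We have

$$\big\|c_i-s_ic_0-\beta\lfloor q/256\rfloor v_i\big\|_\infty\le255k\nu^3\le\nu^4.$$

For $\beta=1$, the output and $s_i$ determine $\lfloor q/256\rfloor v_i$ to within $2\nu^5$, and hence determine $v_i$. For $\beta=0$, each rounded coefficient has at most three possible values given $c_0$. The image then has at most $q^\nu3^{k\nu}\le2^{3k\nu}$ elements. ∎

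**Lemma 7 (Stretching a seed).** *There is a keyed fast map $P$ from $8\kappa\nu$ bits to any prescribed length $\tilde O(\nu)$ whose output on a uniform seed is pseudorandom given the key. Circuits of size $2^{90\lambda}$ have advantage at most $2^{-190\lambda}$.*

*Proof.* Take an injective $L_1$ from Lemma 6 with $k=\kappa$. Take independent Toeplitz hashes $h_1$ and $h_2$ with output lengths $4\kappa\nu$ and $7\kappa\nu$. Consider

$$v\mapsto\big(h_2(L_1(v)),\,h_1(v)\big).$$

Switch $L_1$ to the lossy mode. Lemma 2 then replaces $h_1(v)$ by an independent uniform string. Switch back. Now $L_1(v)$ has min-entropy $8\kappa\nu$, so Lemma 2 also replaces the first component by a uniform string.

This map stretches $8\kappa\nu$ bits to $11\kappa\nu$ bits. Iterate it polylogarithmically often, each time keeping $8\kappa\nu$ bits as the next seed. A hybrid argument over the iterations gives the bound. ∎

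### 2. Encoding the signature table

Write a signed tag $(x,\sigma)$ as a string of $K=8k\nu$ bits, padding with zeros. We can take $K\le1.01\,bm\nu$, so that $\kappa\le k=O(\log^2\nu)$.

**Proposition 2 (Encoding).** *There is $n_0=\tilde O(\nu)$, with $n_0\ge\nu$, such that the following holds for every $n'\in[n_0,2n_0]$. There is a keyed injection $E:\{0,1\}^K\to\{0,1\}^{n'}$ that is fast and has a fast left inverse.*

*For uniform $\mathsf{pk}$, independent uniform $\sigma_x\in\mathcal S_x$, and an independent key for $E$, the table $(E(x,\sigma_x))_x$ is pseudorandom. Circuits of size $2^{60\lambda}$ distinguish it from a uniform table with advantage at most $2^{-90\lambda}$.*

*Proof.* We first describe an encryption of a seed $\zeta\in\{0,1\}^{8\kappa\nu}$. Its public key is $(a,a'=sa+e)\in(R_q^{3\kappa})^2$, sampled as in Assumption 1. Split $\zeta$ into $8\kappa$ binary polynomials. Encrypt each polynomial $\mu$ as

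$$(a\cdot v,\ a'\cdot v+\lfloor q/2\rfloor\mu),$$

using a fresh binary vector $v\in R^{3\kappa}$. Decryption with $s$ is always correct, because $\|e\cdot v\|_\infty\le3\kappa\nu^3$.

View the complete ciphertext as an integer $W\in[0,Q)$, where $Q=q^{16\kappa\nu}$. To convert it to bits, take a uniform integer $\rho$ with $16\kappa^2\nu+\nu$ bits. Output $Q\lfloor\rho/Q\rfloor+W$ if this fits in the same number of bits, and output $W$ otherwise. Reduction modulo $Q$ always recovers $W$. For uniform $W$, the output is $2^{-\nu}$-close to a uniform string. Denote the resulting encryption by $\operatorname{Enc}(\zeta;\omega)$, where $\omega$ contains all its coins. Together, $\zeta$ and $\omega$ have at most $50\kappa^2\nu$ bits.

Choose independently an injective $L$ from Lemma 6, a map $P$ from Lemma 7, and a Toeplitz hash $h$. Define

$$(\zeta,\omega)=h(v),\qquad E(v)=\big(\operatorname{Enc}(\zeta;\omega),\ P(\zeta)\oplus L(v)\big).$$

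Let $n_0$ be the length of this string. Longer outputs are obtained by padding $L(v)$ with zeros. To invert $E$, decrypt $\zeta$, remove $P(\zeta)$, and invert $L$. Both directions are fast.

For security, put $v_x=(x,\sigma_x)$. Given a key with regular $A$, these strings are independent. By (B1), each has min-entropy at least $bm\nu-2$. We make four changes to the table.

1. Switch $L$ to the lossy mode.
2. Replace each $h(v_x)$ by an independent uniform string. The value $L(v_x)$ has at most $2^{3K/8}$ possibilities, and
$$bm\nu-2-3K/8\ge0.6\,bm\nu\ge120\kappa^2\nu.$$
By Lemma 2, each replacement costs at most $2^{-\nu}$.
3. Replace $(a,a')$ by a uniform pair. Lemma 2 then replaces each ciphertext by a uniform string independent of its seed, at cost $O(\kappa2^{-\nu})$.
4. Each seed now occurs only in $P(\zeta)$. Replace these values by uniform strings, one at a time, using Lemma 7.

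The final table is uniform. In the computational steps, the list $(v_x)_x$ can be fixed by averaging and hardwired into the reduction. The total advantage is at most $2^{50\lambda}\cdot2^{-180\lambda}\le2^{-90\lambda}$. ∎

## Appendix D: Pseudorandom states

### 1. Proof of Theorem 1

**Construction.** Split $n$ into $M\le2^\lambda$ block lengths in $[n_0,2n_0]$. Give each block $i$ independent keys, which define a signing isometry $V_i$ and an encoding $E_i$. The signing trapdoors are punctured at $-1$. Prepare

$$|\mathrm{in}\rangle\ \propto\sum_{a_0,\dots,a_M\in\{0,1\}^{6\lambda}}\ \bigotimes_{i=1}^M|a_{i-1},a_i\rangle.$$

This state consists of Bell pairs between consecutive blocks and $|+\rangle$ states at the two ends. In block $i$, apply $V_i$ and then $|v\rangle\mapsto|E_i(v)\rangle$. Lemma 3 and Proposition 2 give the stated size and depth.

Fix a distinguisher with $t\le2^\lambda$ copies. Passing between the actual circuits and the ideal isometries with uniform public keys changes its acceptance probability by $O(tM2^{-\nu})$.

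**Passing to random tables.** Replace each $V_i$ by its table version using Proposition 1. The other blocks, the encodings and the distinguisher form the test. A table version can be implemented by lookup with $2^{50\lambda}\mathrm{poly}(\nu)$ gates, so the test has size at most $2^{55\lambda}$. These replacements cost at most $M2^{-5\lambda}$.

Block $i$ now acts as

$$|z\rangle\mapsto\theta\sum_r\xi_i(z,r)\,|y_i(z,r)\rangle,\qquad y_i(x)=E_i(x,\sigma_{i,x}).$$

Given any injective table $y_i$, this isometry can be implemented by forward and reverse lookups. Proposition 2 therefore lets us replace each $y_i$ by a uniform table, with the reduction rejecting noninjective tables. A uniform table is injective except with probability $2^{100\lambda-n_0}$. We may thus take the $y_i$ to be independent uniform injections, at total cost below $2^{-80\lambda}$.

**Moments of the ideal state.** Let $\Omega$ be the set of configurations $\omega=(a_0,\dots,a_M,r_1,\dots,r_M)$, and write $x_i(\omega)=(a_{i-1},a_i,r_i)$. The state is the image of

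$$|\Phi_\xi\rangle=|\Omega|^{-1/2}\sum_{\omega\in\Omega}\ \prod_i\xi_i(x_i(\omega))\,|\omega\rangle$$

under the injection $\omega\mapsto y(\omega)=(y_i(x_i(\omega)))_i$.

Call a tuple $(\omega^1,\dots,\omega^t)$ *spread* if, for every $i$, its $t$ values of $a_i$ are distinct. The fraction of tuples that are not spread is at most $Mt^22^{-6\lambda}\le2^{-3\lambda}$. Projecting $\Phi_\xi^{\otimes t}$ onto spread tuples and normalizing changes it by at most $2^{-1.5\lambda}$ in trace distance.

Now average over the signs. A matrix element between two spread tuples survives exactly when, for each $i$, they contain the same set of tags $x_i$. This defines a permutation $\pi_i$ matching the tags in block $i$. The tags $x_i$ and $x_{i+1}$ both contain $a_i$, whose values are distinct, so $\pi_i=\pi_{i+1}$. The two tuples are therefore permutations of each other. The averaged state is a uniform mixture of the normalized symmetrizations of spread tuples.

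For a fixed spread tuple, the strings $y(\omega^1),\dots,y(\omega^t)$ are uniform subject to being distinct in every block. Their set is within statistical distance $Mt^22^{-n_0}$ of a uniform $t$-element subset of $\{0,1\}^n$. Symmetrizing such a uniform subset gives the maximally mixed state on a subspace of the symmetric subspace, with relative dimension

$$\binom{2^n}{t}\Big/\binom{2^n+t-1}{t}\ge1-t^22^{-n}.$$

The $t$-th Haar moment is maximally mixed on the whole symmetric subspace, so these two states are within trace distance $t^22^{-n}$. All the errors together are below $2^{-\lambda}$. ∎

### 2. Proof of Theorem 2

**Construction.** Place each block, with its ancillas, in a cube of side $\ell=\tilde O(\lambda^{1/D})$. Arrange the cubes so that consecutive ones share a face. Any permutation of a $D$-dimensional grid with sides $O(\ell)$ can be implemented by $O(\ell)$ layers of nearest-neighbor swaps [26]. Two rounds of such routing distribute the Bell pairs. Each of the $\mathrm{polylog}\,\lambda$ remaining layers is routed within its cube.

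**Lower bound.** We use a light-cone argument of the kind in [9]. Suppose that a $\lambda$-secure generator has $S\le2^{c\lambda}$ sites and depth $d$, where $k=(2d+1)^D\le c\lambda$ and $c>0$ is a small constant.

Measuring the ancillas is an allowed distinguisher. Hence, for at least half of the keys, the output has the form

$$C|0\cdots0\rangle=|\psi\rangle|0\rangle_{\rm anc}+|e\rangle,\qquad\langle0|_{\rm anc}|e\rangle=0,\qquad\|e\|^2\le2^{1-\lambda}.$$

For each site $j$, define

$$h_j=\langle0|_{\rm anc}\,C|1\rangle\langle1|_jC^\dagger\,|0\rangle_{\rm anc}.$$

This is a positive operator on the output qubits within distance $d$ of $j$. We have $\sum_jh_j\ge I-|\psi\rangle\langle\psi|$, so some $h_j$ has norm at least $1/S$.

The projector $C|1\rangle\langle1|_jC^\dagger$ annihilates the full output, which gives $\langle\psi|h_j|\psi\rangle\le\|e\|^2$. The expectation of $h_j$ in the reduced output state is therefore at most $2\|e\|^2$. So the marginal on this ball has an eigenvalue at most $2S\|e\|^2<2^{-k}/4$.

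For a Haar-random state, the marginal on at most $k$ qubits has mean squared Frobenius distance at most $2^{k-n}$ from the maximally mixed state. By Markov's inequality, all $S$ ball marginals have least eigenvalue at least $\frac34\,2^{-k}$, except with probability $16S\,2^{3k-n}$.

Tomography of the balls thus distinguishes the two cases with constant advantage, using $2^{O(k)}\mathrm{poly}(S)$ gates. For small enough $c$, this contradicts $\lambda$-security. ∎

## Appendix E: Learning quantum states

### 1. Upper bound in Theorem 3

For all-to-all gates, at most $2G$ qubits are affected. Identifying them and performing tomography, as in [1], takes time $2^{O(G)}\mathrm{poly}(n,1/\epsilon)$.

On a lattice, put $\ell=\lceil G^{1/(D+1)}\rceil$. For a shift $s\in\{0,\dots,\ell-1\}$, cut each axis between the coordinates $j$ and $j+1$ whenever $j\equiv s\pmod\ell$. Each lattice edge is cut by exactly one shift. Hence some shift cuts at most $G/\ell\le\ell^D$ gates.

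Every two-qubit gate is a sum of at most four product operators. For this shift, the target state $\psi$ therefore has Schmidt rank at most $N=4^{\ell^D}$ between any union of cells and its complement. Each cell has at most $\ell^D$ qubits.

Enumerate the cells as $C_1,\dots,C_J$. Introduce a register $Q$ of dimension $N$, and set $\varphi_0=|0\rangle_Q|\psi\rangle$. For $j=1,\dots,J$, do the following.

1. Estimate the unnormalized marginal $\varrho_j$ of $\varphi_{j-1}$ on $QC_j$, to trace-norm error $\eta$.
2. Choose a unitary $U_j$ on $QC_j$ that maps the span of the top $N$ eigenvectors of the estimate onto $Q\otimes|0\rangle_{C_j}$.
3. Define $\varphi_j=\langle0|_{C_j}U_j\varphi_{j-1}$.

The unnormalized state $\varphi_{j-1}$ is obtained from a fresh copy of $\psi$ by applying the previous unitaries and measurements. These act only on $QC_1\cdots C_{j-1}$, so $\varrho_j$ has rank at most $N$. The chosen subspace captures at least as much of the estimate as the support of $\varrho_j$ does. It follows that

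$$\|\varphi_j\|^2\ge\|\varphi_{j-1}\|^2-2\eta.$$

A final tomography on $Q$ gives a unit vector $f$ with $|\langle f|\varphi_J\rangle|^2\ge\|\varphi_J\|^2-2\eta$. The state

$$U_1^\dagger\cdots U_J^\dagger\,|f\rangle_Q|0\cdots0\rangle$$

then has fidelity at least $1-2(J+1)\eta$ with $|0\rangle_Q|\psi\rangle$. Discarding $Q$ does not decrease the fidelity.

Take $\eta=\epsilon^2/(10(n+1))$ and run this procedure for every shift. Use swap tests to estimate the fidelity of each candidate to within $\epsilon^2/10$, and return the best. Its infidelity is below $\epsilon^2$. All matrices have dimension $2^{O(\ell^D)}$. Including the repetitions needed for success probability $2/3$, the time is $2^{O(G^{D/(D+1)})}\mathrm{poly}(n,1/\epsilon)$. ∎

### 2. Lower bound in Theorem 3

Use the generator with a single block. It has $\tilde O(\lambda)$ qubits. It needs $\tilde O(\lambda)$ all-to-all gates, or $\tilde O(\lambda^{1+1/D})$ lattice gates by the routing in Appendix D. In either geometry, it therefore fits within $G$ gates and $n\ge G$ qubits for some $\lambda=w/\mathrm{polylog}\,G$.

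Suppose that a learner runs in time $T$. Run it for at most $T$ steps on the supplied copies, execute its output circuit, and perform a swap test against one further copy. This distinguisher has size $\mathrm{poly}(T)$.

On the generator's output, the learned state has expected fidelity at least $\frac23\cdot\frac12=\frac13$. On a Haar-random $n_0$-qubit state, every estimate obtained by measuring $T$ copies has expected fidelity at most $(T+1)/(T+2^{n_0})$ [27]. If $T\le2^{c\lambda}$ for a small enough constant $c>0$, the swap test has advantage at least $1/7$. This contradicts Theorem 1, so $T\ge2^{\Omega(\lambda)}$.

Finally, the generator consists of Clifford and Toffoli gates, apart from three uses of the single-qubit rotation in Lemma 3 or its inverse. Toffoli gates have exact constant-size Clifford+T circuits. The rotation can be approximated to error $2^{-\nu}$ with $O(\nu)$ Clifford+T gates [28]. These substitutions preserve both the gate bounds and the security estimates. ∎
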